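# Halfway Bounds: The Price of Compatible Simultaneous Confidence Intervals for Superiority and Non-inferiority on Multiple Normal Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial that tests superiority and non-inferiority on several endpoints should report simultaneous confidence bounds that agree with its tests. Chen, Zhao, Qin and Chen (2023) reuse the critical value of their unified test for this purpose, but the resulting bounds can undercover. We study how high valid lower bounds can be. The setting is a two-arm trial with normal endpoints on a pre-specified common scale, a common unknown covariance matrix, and $\alpha<1/2$. Let $\ell_k$ be the unadjusted $t$ bound for endpoint $k$. We prove that the bounds $(\ell_k+\min_i\ell_i)/2$ have simultaneous coverage at least $1-\alpha$ for every number of endpoints, sample size and covariance matrix. They reproduce the unadjusted intersection-union test at every common threshold. Conversely, any valid bounds with this property that use only the estimates and their standard errors are almost surely no higher, on every endpoint. For nonnegatively correlated endpoints, even knowing the covariance matrix does not remove the factor one half in large samples, provided there are two endpoints or the bounds are monotone. Under the same conditions we give a lower bound on the width when the test is run at an adjusted level.

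## 1 Introduction

A new treatment is often judged on several outcomes at once. In a pain trial, for example, it may have to reduce either pain or the use of rescue medication without materially worsening the other (Röhmel et al., 2006). Such a trial succeeds if it shows non-inferiority on every endpoint and superiority on at least one. Its readers also want to know how large the effects are, and they expect the reported confidence bounds to support the test decisions.

Most procedures establish non-inferiority by the intersection-union (IU) test of Berger (1982), which tests each endpoint at the full level $\alpha$. Tamhane and Logan (2004) combine it with a union-intersection test of superiority, and Perlman and Wu (2004) with a likelihood ratio test. Röhmel et al. (2006) and Logan and Tamhane (2008) add conclusions on individual endpoints. Chen et al. (2023) instead use one adjusted level $\alpha'$ for all marginal tests, and state that the marginal bounds at that level are exact simultaneous bounds. This does not follow from Type I error control. For one of their tabulated levels the coverage is 91% rather than 95% (Section 5).

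Compatible confidence bounds have their own literature. Strassburger et al. (2004) construct them for the IU test of two hypotheses by partitioning the parameter space; theirs is the closest earlier work known to us. Strassburger and Bretz (2008) and Guilbaud (2008) treat Bonferroni-based closed tests, where the bound for a rejected hypothesis often stays at its null value. Brannath and Schmidt (2014) obtain more informative bounds by modifying the test. On the testing side, Brannath et al. (2009) and Ristl et al. (2016) give rules for two or three normal statistics that use unadjusted critical values and are valid under arbitrary correlation.

We ask how high simultaneous lower bounds can be if they must reproduce the IU test at every common threshold. Among bounds computed from the estimates and their standard errors there is a single best answer: move each unadjusted bound halfway to the smallest one. These bounds are valid in finite samples, although no critical value depends on the number of endpoints (Theorem 1). Every competitor in the class is almost surely no higher, with no assumption of monotonicity or equivariance (Theorem 2). We also limit what can be gained from the sample correlations (Theorem 3), and from a known covariance matrix or an adjusted level (Theorem 4).

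Section 2 sets out the model. Section 3 introduces the bounds and establishes their optimality. Section 4 treats known covariance and adjusted levels. Sections 5 and 6 contain comparisons and two examples, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries and Notations

We use the model of Chen et al. (2023). The responses $\mathbf X_{ij}$, $i=1,2$, $j=1,\ldots,n_i$, are independent $N_m(\boldsymbol\mu_i,\Sigma)$ vectors, where $m\ge2$ and $\Sigma$ is positive definite. Put $\boldsymbol\theta=\boldsymbol\mu_1-\boldsymbol\mu_2$ and $d=n_1+n_2-2$. Throughout, $d\ge1$ and $0<\alpha<1/2$.

Let $\epsilon_k$ and $\eta_k$ be the pre-specified superiority and non-inferiority margins, with $\epsilon_k+\eta_k>0$. Subtract $\epsilon_k$ from the treated responses and divide endpoint $k$ by $\epsilon_k+\eta_k$. On this common scale, superiority means $\theta_k>0$ and non-inferiority means $\theta_k>-1$. The results hold equally on any other pre-specified linear scale.

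Write $\hat\theta_k$ for the difference of sample means, $s_k=\hat\sigma_k\sqrt{1/n_1+1/n_2}$ for its pooled standard error, and $r_{ik}$ for the pooled sample correlations. Let $t_{d,\beta}$ and $z_\beta$ be the upper $\beta$ points of the $t_d$ and standard normal distributions. For $0<\alpha'\le\alpha$, put $t=t_{d,\alpha}$, $t'=t_{d,\alpha'}$ and

$$\ell_k=\hat\theta_k-ts_k,\qquad \ell'_k=\hat\theta_k-t's_k. \tag{1}$$

A subscript "min" denotes the minimum over endpoints, and inequalities between vectors are coordinatewise. We call $g_k=\ell_k-\ell_{\min}$ the *lead* of endpoint $k$.

Let $\mathbf L=(L_1,\ldots,L_m)$ be a measurable function of the data. It is *valid* if, for all $\boldsymbol\mu_1$, $\boldsymbol\mu_2$ and $\Sigma$,

$$P\{\mathbf L\le\boldsymbol\theta\}\ge1-\alpha. \tag{2}$$

It is *summary-based* if it is a function of $(\hat\theta_1,s_1,\ldots,\hat\theta_m,s_m)$.

The level-$\alpha'$ IU test rejects $\theta_{\min}\le x$ when $\ell'_{\min}>x$. Thus $x=-1$ gives non-inferiority on all endpoints, $x=0$ gives superiority on all endpoints, and intermediate values correspond to stricter non-inferiority margins. We call $\mathbf L$ *compatible at* $(x,\alpha')$ if $\ell'_{\min}>x$ implies $L_{\min}>x$. We call it *IU-compatible* if it is compatible at $(x,\alpha)$ for every real $x$. This is equivalent to

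$$L_{\min}\ge\ell_{\min}, \tag{3}$$

so the weakest endpoint pays nothing for multiplicity.

We shall use the usual canonical form. Put $\Gamma=(1/n_1+1/n_2)\Sigma$. An invertible linear map turns the data into three independent parts:

- the vector $\hat{\boldsymbol\theta}\sim N_m(\boldsymbol\theta,\Gamma)$;
- a $d\times m$ matrix $V$ of within-group contrasts, with independent $N_m(\mathbf 0,\Gamma)$ rows;
- a multiple $\mathbf G\sim N_m(\boldsymbol\nu,\Gamma)$ of the grand mean.

The parameters $\boldsymbol\theta$, $\boldsymbol\nu$ and $\Gamma$ vary freely. The columns of $V$ satisfy $|V_k|=\sqrt d\,s_k$ and $\langle V_i,V_k\rangle=r_{ik}|V_i||V_k|$. Every distribution in the model has the same null sets as Lebesgue measure.

## 3 The Halfway Bounds

We first show that the proposed bounds are valid, and then that they cannot be raised.

### 3.1 Coverage probability

Define the *halfway bounds*

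$$L_k^*=\frac{\ell_k+\ell_{\min}}2=\ell_k-\frac{g_k}2,\qquad k=1,\ldots,m. \tag{4}$$

They are summary-based and satisfy (3) with equality.

**Theorem 1.** *The bounds $\mathbf L^*$ are valid. For every $\Sigma$, the infimum of their coverage probability over $\boldsymbol\theta$ is exactly $1-\alpha$.*

The proof is in Appendix A.1. After conditioning, non-coverage becomes a subset of a sphere whose diameter is at most that of the rejection region of a single $t$ test.

For any $p$, a trial may therefore be declared successful when all the $L_k^*$ exceed $-1$ and at least $p$ of them exceed $0$. The probability of any false conclusion, overall or on an individual endpoint, is at most $\alpha$.

### 3.2 Upper limits on compatible bounds

Compatibility uses up nearly all of the permitted error probability. The next lemma records what is left.

**Lemma 1.** *Consider a distribution in the model with mean difference $\boldsymbol\vartheta$, and an index $j$. If $\mathbf L$ has coverage at least $1-\alpha$ under this distribution and is compatible at $(\vartheta_j,\alpha')$, then*

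$$P\{\ell'_j\le\vartheta_j,\ \mathbf L\not\le\boldsymbol\vartheta\}\le\alpha-\alpha'+P\{\ell'_j>\vartheta_j,\ \ell'_{\min}\le\vartheta_j\}. \tag{5}$$

The proof is in Appendix A.2. Applying the lemma with $\alpha'=\alpha$ and suitable covariance matrices gives our main result.

**Theorem 2.** *If $\mathbf L$ is valid, IU-compatible and summary-based, then $\mathbf L\le\mathbf L^*$ almost surely.*

Thus $\mathbf L^*$ is best in this class for every endpoint, at every parameter value, and under every criterion that prefers higher bounds. It is also admissible among all valid summary-based bounds, since any $\mathbf L\ge\mathbf L^*$ satisfies (3).

Theorem 2 follows from a limit that applies to arbitrary functions of the data.

**Theorem 3.** *Let $\mathbf L$ be valid and IU-compatible. Outside a null set of data, the following holds. Let $j$ be the unique index with $\ell_j=\ell_{\min}$, and for $i\ne j$ put*

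$$b_i=ts_i(1-r_{ij}),\qquad q_i=(d+t^2)s_i^2(1-r_{ij}^2).$$

*Whenever numbers $h_i<g_i$, $i\ne j$, satisfy*

$$th_i+(t^2+dr_{ij})s_i\ge0\ \text{ for all }i\ne j,\qquad \sum_{i\ne j}\frac{(h_i+b_i)^2+q_i}{(g_i-h_i)^2}<1, \tag{6}$$

*we have $L_j=\ell_j$ and $L_i\le\ell_i-h_i$ for all $i\ne j$.*

Theorems 3 and 2 are proved in Appendices A.3 and A.4.

For two endpoints the limit is explicit. Let $k$ be the leading endpoint, and suppose that $r_{12}\ge0$ and $g_k^2>b_k^2+q_k$. Then (6) holds for

$$0\le h_k<\frac{g_k-b_k}2-\frac{q_k}{2(g_k+b_k)}.$$

Letting $h_k$ increase to the right-hand side gives

$$L_k\le L_k^*+\frac{b_k}2+\frac{q_k}{2(g_k+b_k)}. \tag{7}$$

As the lead grows, use of the sample correlation can recover only a bounded part of the loss $g_k/2$.

## 4 Known Covariance and Levels $\alpha'\le\alpha$

The proof of Theorem 3 uses nearly singular covariance matrices. We now show that the loss persists when coverage is required at only one covariance matrix. We also allow an adjusted level, and require compatibility at only one threshold.

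Fix $\Sigma$. Let $\tau_k=\Gamma_{kk}^{1/2}$ be the true standard errors, and let $\rho$ be the correlation of endpoints 1 and 2. In this section we assume:

- **(A1)** $\mathbf L$ satisfies (2) for this $\Sigma$ and all means. It may depend on $\Sigma$.
- **(A2)** $\rho\ge0$.
- **(A3)** Either $m=2$, or $L_2$ is nondecreasing in each of $\hat\theta_3,\ldots,\hat\theta_m$ when the rest of $(\hat{\boldsymbol\theta},V,\mathbf G)$ is held fixed.

**Theorem 4.** *Assume (A1)–(A3), and let $\mathbf L$ be compatible at $(x,\alpha')$ for some $x\ge\theta_1$. Put $u=(x-\theta_1)/\tau_1$ and $\Delta=(\theta_2-x)/\tau_2$. Then, for every $h\ge0$,*

$$P_{\boldsymbol\theta}\{L_2>\theta_2-h\tau_2\}\le\min\{\alpha',\Phi(-u)\}+\Phi\!\left(\frac{h+u}{\sqrt{1-\rho^2}}-z_\beta\right), \tag{8}$$

*where*

$$\beta=\alpha-\alpha'+\frac12\exp\left\{-\frac{(\Delta-h-t')_+^2}{2(1-\rho^2+t'^2/d)}\right\}.$$

**Corollary 1.** *Assume (A1)–(A3).*

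*(a) Fix $\boldsymbol\theta$ with $\theta_1<\theta_2$, and let $\mathbf L$ be IU-compatible at each sample size. Then, for every $\delta>0$,*

$$P_{\boldsymbol\theta}\left\{L_2>\frac{\theta_1+\theta_2}2+\delta\right\}\to0\quad\text{as }\min(n_1,n_2)\to\infty.$$

*(b) Fix the sample sizes, let $\mathbf L$ be compatible at $(x,\alpha')$ with $\alpha'<\alpha$, and let $\theta_1=x$. As $\theta_2\to\infty$, the lower limit of any median of $(\theta_2-L_2)/\tau_2$ is at least*

$$\sqrt{1-\rho^2}\,\bigl(z_{\alpha-\alpha'}-z_{1/2-\alpha'}\bigr). \tag{9}$$

Both results are proved in Appendix A.5.

Part (a) says that such bounds cannot be consistent for the stronger endpoint. The midpoint is the best possible limit when $\theta_1=\theta_{\min}$, because $L_2^*$ converges to it in probability.

Part (b) says that, with an adjusted test, the width is governed by the unspent level $\alpha-\alpha'$. For a nearly matching construction, take

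$$L_k^H=\max\left\{\frac{\ell'_k+\ell'_{\min}}2,\ \hat\theta_k-t_{d,(\alpha-\alpha')/m}\,s_k\right\}. \tag{10}$$

These bounds are valid, by Theorem 1 at level $\alpha'$ and the Bonferroni inequality. They are compatible at $(x,\alpha')$ for every $x$.

As $d\to\infty$, the largest possible distance from $L_k^H$ to the estimate tends to $z_{(\alpha-\alpha')/m}$ standard errors. For $\rho=0$ and fixed $m$, the difference between this number and (9) tends to $z_{1/2-\alpha}$ as $\alpha'\uparrow\alpha$. That difference is $0.063$ when $\alpha=0.025$, while both quantities tend to infinity.

## 5 Comparisons

Chen et al. (2023) report $\ell'_1,\ldots,\ell'_m$ as simultaneous bounds. For independent endpoints and fixed $\alpha'$, their coverage is $(1-\alpha')^m$. Their Table 1 lists $\alpha'=0.0461$ for $\alpha=0.05$, $m=2$, $\rho=0$, $d=200$ and standardized margin $c=1$. The coverage at this level is $0.910$. This calculation concerns their intervals, not the level of their test.

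No small correction repairs the intervals while preserving the test conclusions. In their examples, an endpoint is declared superior when its marginal test rejects and all endpoints are non-inferior. Any bounds that support these conclusions are compatible at $(0,\alpha')$.

Keep the tabulated level fixed, and suppose that one endpoint has no effect and the other a large effect. The proposed bound for the latter lies $t_{200,0.0461}=1.69$ standard errors below the estimate. By (9), every valid replacement has a limiting median distance from the true effect of at least

$$z_{0.0039}-z_{0.4539}\approx2.54$$

standard errors.

The halfway bound is higher than the Bonferroni bound exactly when

$$g_k<2\,(t_{d,\alpha/m}-t_{d,\alpha})\,s_k.$$

For large $d$ and $\alpha=0.025$, this allows leads of up to $0.56$, $1.08$ and $1.69$ standard errors for $m=2$, $4$ and $10$. Halfway bounds therefore do well when the endpoints give similar results. Neither method dominates the other.

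## 6 Examples

We revisit the two examples of Chen et al. (2023), with $\alpha=0.025$ and $\epsilon_k=0$. The bounds are computed on the common scale and reported in the original units.

### 6.1 Example 1

In the trial of Röhmel et al. (2006), $n_1=442$, $n_2=211$ and $(\eta_1,\eta_2)=(1,2)$. The estimated benefits are $2.053$ and $0.716$. Pooling the variances, as our model requires, gives standard errors $0.774$ and $0.908$.

The unadjusted bounds are $(0.533,-1.068)$, the halfway bounds are $(0.000,-1.068)$, and the Bonferroni bounds are $(0.314,-1.325)$. Here the cost in Theorem 2 is substantial. Leaving the second bound unadjusted uses up the whole demonstrated benefit on the first endpoint.

### 6.2 Example 2

The asthma trial has $n_1=34$, $n_2=35$ and four endpoints. Chen et al. set each margin to one fifth of the observed standard deviation. For illustration we treat these numbers as pre-specified.

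Table 1: Lower bounds in the asthma trial

| | $FEV_1$ | SS | PEFR | AMU |
|---|---|---|---|---|
| Margin $\eta_k$ | 2.30 | 0.192 | 4.46 | 0.132 |
| Estimate | 8.30 | 0.520 | 14.90 | 0.340 |
| Unadjusted | 2.77 | 0.059 | 4.18 | 0.023 |
| Chen et al. | 1.95 | −0.010 | 2.59 | −0.024 |
| Bonferroni | 1.19 | −0.073 | 1.12 | −0.068 |
| Halfway | 1.58 | 0.046 | 2.48 | 0.023 |

The halfway bounds exceed the Bonferroni bounds on every endpoint. They show a positive effect on all four endpoints, compared with two for the bounds of Chen et al.

## 7 Discussions and Conclusions

For summary-based bounds in the normal model, leaving the weakest endpoint unadjusted costs every other endpoint exactly half of its lead. This cost suffices for any number of endpoints and is already necessary for two. When large leads are expected, it is better to reserve part of $\alpha$ as in (10). Corollary 1(b) shows how the necessary width grows as that reserve shrinks.

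The scale must be fixed before the data are seen. The exact optimality in Theorem 2 requires compatibility at every common threshold; for a single threshold we have only Theorem 4. We have not determined how much of the extra allowance in (7) can be attained by using the sample correlation. Section 4 does not cover a known negative correlation, or non-monotone bounds on three or more endpoints.

## A Appendix

We use the following notation throughout. Write a point of $\mathbb R^{d+1}$ as $y=(y_0,y')$ with $y'\in\mathbb R^d$, and let $e=(1,\mathbf 0)$. Put

$$a=t/\sqrt d,\qquad \kappa=\sqrt{1+a^2},\qquad F(y)=y_0-a|y'|.$$

The function $F$ is positively homogeneous, and it is $\kappa$-Lipschitz by the Cauchy–Schwarz inequality. Given a vector $\boldsymbol\vartheta$, let $N_k=(\hat\theta_k-\vartheta_k,V_k)\in\mathbb R^{d+1}$. Then

$$\ell_k-\vartheta_k=F(N_k). \tag{11}$$

When $\boldsymbol\vartheta$ is the true mean difference, the matrix $N=(N_1,\ldots,N_m)$ has independent $N_m(\mathbf 0,\Gamma)$ rows.

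### A.1 Proof of Theorem 1

We use the isoperimetric inequality of Lévy and Schmidt (Schmidt, 1948; see also Figiel et al., 1977). Let $\pi_d$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$. Suppose that a Borel set $E$ has the measure of a cap of angular radius $\psi>0$. Then, for $y>0$, the points at angle less than $y$ from $E$ have at least the measure of a cap of radius $\min(\psi+y,\pi)$.

Step 1 below is the rotation argument behind the exact tests of Läuter (1996). Step 3 is the classical deduction of the isodiametric inequality on the sphere.

*Step 1: reduction to the sphere.* Take $\boldsymbol\vartheta=\boldsymbol\theta$, and define $\phi\in(0,\pi/2)$ by $\cot\phi=a$. Almost surely no $N_k$ is zero. For $v\in S^d$, let $\psi_k(v)\in[0,\pi]$ be the angle between $N_k$ and $v$, and set

$$\ell_k(v)=\theta_k+|N_k|\{\cos\psi_k(v)-a\sin\psi_k(v)\}=\theta_k+\kappa|N_k|\sin\{\phi-\psi_k(v)\}. \tag{12}$$

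By (11), $\ell_k=\ell_k(e)$.

The law of $N$ is unchanged by left multiplication by an orthogonal matrix. Hence $(\ell_1(v),\ldots,\ell_m(v))$ has the same law for every $v$. Averaging over $v$ shows that the non-coverage probability is the expectation of $\pi_d(E_N)$, where

$$E_N=\{v\in S^d:\ \ell_k(v)+\ell_{\min}(v)>2\theta_k\text{ for some }k\}.$$

The same averaging, applied to $P\{\ell_1>\theta_1\}=\alpha$, shows that a cap of radius $\phi$ has measure $\alpha$.

*Step 2: any two points of $E_N$ are at angle less than $2\phi$.* Let $v,w\in E_N$, labelled so that $\ell_{\min}(v)\le\ell_{\min}(w)$. Choose $k$ with $\ell_k(v)+\ell_{\min}(v)>2\theta_k$. Since $\ell_k(w)\ge\ell_{\min}(w)\ge\ell_{\min}(v)$, we have

$$\ell_k(v)+\ell_k(w)>2\theta_k.$$

By (12) and the formula for a sum of sines,

$$\sin\left\{\phi-\frac{\psi_k(v)+\psi_k(w)}2\right\}\cos\left\{\frac{\psi_k(v)-\psi_k(w)}2\right\}>0.$$

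The cosine is nonnegative, so the sine is positive. Its argument lies in $(-\pi,\pi/2)$ and must therefore be positive. Thus $\psi_k(v)+\psi_k(w)<2\phi$, and the claim follows from the triangle inequality for angles.

*Step 3: the measure of $E_N$.* Suppose that $\pi_d(E_N)>\alpha$. By the isoperimetric inequality, the set of points at angle less than $\pi/2-\phi$ from $E_N$ has measure greater than $1/2$. It therefore contains a pair of antipodal points. Hence $E_N$ contains two points at angle greater than $\pi-2(\pi/2-\phi)=2\phi$, contrary to Step 2. So $\pi_d(E_N)\le\alpha$, and $\mathbf L^*$ is valid.

Finally, fix $\Sigma$ and $\theta_1$, and let $\theta_2,\ldots,\theta_m\to\infty$. Then $P\{L_1^*=\ell_1\}\to1$, so $P\{L_1^*>\theta_1\}\to\alpha$. The infimum of the coverage is therefore $1-\alpha$. □

### A.2 Proof of Lemma 1

On the event $\{\ell'_{\min}>\vartheta_j\}$, compatibility gives $L_j>\vartheta_j$, so coverage fails. This event has probability

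$$\alpha'-P\{\ell'_j>\vartheta_j,\ \ell'_{\min}\le\vartheta_j\}.$$

It is disjoint from the event on the left of (5), on which coverage also fails. The two probabilities sum to at most $\alpha$. □

### A.3 Proof of Theorem 3

*Step 1: parameter values that cannot be excluded.* Fix an index $j$, a vector $\boldsymbol\vartheta$ with $\delta_i=\vartheta_i-\vartheta_j>0$ for all $i\ne j$, and numbers $\lambda_i\ge0$, $i\ne j$. Define

$$Q=\kappa^2\sum_{i\ne j}\frac{|N_i-\lambda_iN_j|^2}{\delta_i^2}.$$

We claim that

$$\mathbf L\le\boldsymbol\vartheta\quad\text{almost everywhere on }\{\ell_j<\vartheta_j,\ Q<1\}. \tag{13}$$

Suppose not. Then there are $\gamma_0<1$ and a bounded set of data, of positive Lebesgue measure, on which $\ell_j<\vartheta_j$, $Q\le\gamma_0$ and $\mathbf L\not\le\boldsymbol\vartheta$. For a vector $\boldsymbol\nu$, put

$$Q'=\kappa^2\sum_{i\ne j}\frac{\{G_i-\nu_i-\lambda_i(G_j-\nu_j)\}^2}{\delta_i^2}.$$

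Cover the values of $\mathbf G$ on this set by finitely many sufficiently small balls. For one of them, with centre $\boldsymbol\nu$, we obtain a subset $B$ of positive measure on which $Q+Q'\le\gamma$, where $\gamma=(1+\gamma_0)/2<1$.

For $0<\zeta\le1$, let $P_\zeta$ be the distribution in the model with means $\boldsymbol\vartheta$ and $\boldsymbol\nu$ whose covariance matrix is specified by

$$N_j=\xi_j,\qquad N_i=\lambda_iN_j+\frac{\zeta\delta_i}{\kappa}\,\xi_i\quad(i\ne j).$$

Here $\xi_1,\ldots,\xi_m$ are independent standard normal vectors in $\mathbb R^{d+1}$. This covariance matrix is positive definite. The density of the canonical data is

$$C\,\zeta^{-(m-1)(d+2)}\exp\left\{-\frac{|N_j|^2+(G_j-\nu_j)^2}2-\frac{Q+Q'}{2\zeta^2}\right\},$$

where $C>0$ does not depend on $\zeta$. Since $B$ is bounded and has positive measure,

$$P_\zeta(B)\ge C'\exp\{-\gamma/(2\zeta^2)\} \tag{14}$$

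for some $C'>0$ that does not depend on $\zeta$.

We next bound $P_\zeta(B)$ from above. If $\ell_j>\vartheta_j$, then $F(N_j)>0$. Homogeneity and the Lipschitz property then give, for $i\ne j$,

$$F(N_i)\ge\lambda_iF(N_j)-\zeta\delta_i|\xi_i|\ge-\zeta\delta_i|\xi_i|.$$

By (11), $\ell_i\le\vartheta_j$ means $F(N_i)\le-\delta_i$, which now forces $|\xi_i|\ge1/\zeta$. Choose $\gamma'\in(\gamma,1)$. Lemma 1 with $\alpha'=\alpha$, followed by Markov's inequality for $\exp(\gamma'\chi^2_{d+1}/2)$, yields

$$P_\zeta(B)\le(m-1)P\{\chi^2_{d+1}\ge\zeta^{-2}\}\le(m-1)(1-\gamma')^{-(d+1)/2}\exp\{-\gamma'/(2\zeta^2)\}.$$

This contradicts (14) as $\zeta\to0$, and proves (13).

*Step 2: choice of the parameter.* Discard the exceptional sets in (13) for all $j$ and all rational $\boldsymbol\vartheta$ and $\lambda_i$. Also discard the data for which some $V_i=0$ or two of the $\ell_i$ are equal. Together these form a null set.

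Take any remaining data point, its minimizing index $j$, and numbers $h_i<g_i$ satisfying (6). Set $\vartheta_j^0=\ell_j$ and $\vartheta_i^0=\ell_i-h_i$ for $i\ne j$. Write $S_i=|V_i|$. At $\boldsymbol\vartheta^0$ we have

$$\delta_i=g_i-h_i>0,\qquad N_j=(aS_j,V_j),\qquad N_i=(h_i+aS_i,V_i).$$

Let $\lambda_i^0=\langle N_i,N_j\rangle/|N_j|^2$. This is nonnegative, because

$$\langle N_i,N_j\rangle=S_j\{ah_i+(a^2+r_{ij})S_i\}=s_j\{th_i+(t^2+dr_{ij})s_i\}.$$

Using $|N_j|=\kappa S_j$, we find

$$\begin{aligned}
\kappa^2|N_i-\lambda_i^0N_j|^2
&=\kappa^2\{(h_i+aS_i)^2+S_i^2\}-\{a(h_i+aS_i)+r_{ij}S_i\}^2\\
&=\{h_i+aS_i(1-r_{ij})\}^2+\kappa^2S_i^2(1-r_{ij}^2)\\
&=(h_i+b_i)^2+q_i.
\end{aligned}$$

Hence $Q$ equals the sum in (6), and $Q<1$.

By continuity, $Q<1$ also holds for all rational $\boldsymbol\vartheta$ and $\lambda_i\ge0$ sufficiently close to $\boldsymbol\vartheta^0$ and $\lambda_i^0$. For those with $\vartheta_j>\ell_j$, (13) gives $\mathbf L\le\boldsymbol\vartheta$. Letting $\boldsymbol\vartheta\to\boldsymbol\vartheta^0$ gives $\mathbf L\le\boldsymbol\vartheta^0$. Finally, $L_j\ge\ell_j$ by (3). □

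### A.4 Proof of Theorem 2

Write $V_i=\sqrt d\,s_i\omega_i$, where $\omega_i$ is a unit vector. By Fubini's theorem, for almost every value of $(\hat\theta_i,s_i)_{i\le m}$, the conclusion of Theorem 3 holds for almost every $(\omega_1,\ldots,\omega_m,\mathbf G)$. Fix such a value. It determines $\mathbf L$, the index $j$ and all the leads.

For every $\delta>0$, the directions with $r_{ij}=\langle\omega_i,\omega_j\rangle>1-\delta$ for all $i$ form a set of positive measure. This is also true when $d=1$, where each $\omega_i=\pm1$. We may therefore apply Theorem 3 with all the $r_{ij}$ arbitrarily close to 1, without changing $\mathbf L$.

Fix $k\ne j$. Take $0<h_k<g_k/2$, and $h_i=0$ for $i\ne j,k$. As all $r_{ij}\to1$, the first condition in (6) holds and every $b_i$ and $q_i$ tends to zero. The sum in (6) then tends to $h_k^2/(g_k-h_k)^2<1$.

Thus $L_j=\ell_j=L_j^*$ and $L_k\le\ell_k-h_k$. Letting $h_k\uparrow g_k/2$ gives $L_k\le L_k^*$. □

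### A.5 Proofs of Theorem 4 and Corollary 1

We use two standard facts.

First, suppose that two normal distributions have the same covariance matrix and means at Mahalanobis distance at most $D$. By the Neyman–Pearson lemma, an event of probability at most $\beta$ under one has probability at most $\Phi(D-z_\beta)$ under the other. The use of this lemma to bound the length of confidence intervals goes back to Pratt (1961).

Second, a $K$-Lipschitz function $f$ of a standard normal vector satisfies $P\{f\ge Ef+y\}\le\exp\{-y^2/(2K^2)\}$ for $y\ge0$ (Boucheron et al., 2013, Theorem 5.6).

*Proof of Theorem 4.* Keep $\boldsymbol\nu$ fixed. First let $m=2$, and put

$$\boldsymbol\vartheta=(x,\ \theta_2-h\tau_2),\qquad A=\{\ell'_1\le x,\ L_2>\vartheta_2\}.$$

Under $\boldsymbol\vartheta$, let $Z_k=(\hat\theta_k-\vartheta_k)/\tau_k$ and write $Z_2=\rho Z_1+\sqrt{1-\rho^2}\,\xi$. Then $Z_1$, $\xi$ and $V_2/\tau_2$ are independent and standard normal.

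Suppose that $\ell'_1>x$ and $\ell'_2\le x$. The first inequality gives $Z_1>0$. The second gives $t's_2/\tau_2-Z_2\ge\Delta-h$. Since $\rho\ge0$,

$$f:=\frac{t'|V_2|}{\tau_2\sqrt d}-\sqrt{1-\rho^2}\,\xi\ \ge\ \Delta-h.$$

The variable $f$ is independent of $Z_1$ and has mean at most $t'$. As a function of $(V_2/\tau_2,\xi)$, it is Lipschitz with constant $(1-\rho^2+t'^2/d)^{1/2}$. Lemma 1 and the concentration inequality therefore give $P_{\boldsymbol\vartheta}(A)\le\beta$.

The Mahalanobis distance between $\boldsymbol\theta$ and $\boldsymbol\vartheta$ is

$$\left(\frac{u^2+2\rho uh+h^2}{1-\rho^2}\right)^{1/2}\le\frac{u+h}{\sqrt{1-\rho^2}}.$$

So $P_{\boldsymbol\theta}(A)$ is at most the second term on the right of (8). Also $P_{\boldsymbol\theta}\{\ell'_1>x\}\le\min\{\alpha',\Phi(-u)\}$, because $x\ge\theta_1$ and $\ell'_1\le\hat\theta_1$. Adding these two bounds proves (8) for $m=2$.

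Now let $m>2$, and write $I=\{1,2\}$ and $J=\{3,\ldots,m\}$. By (A3), adding $M>0$ to every coordinate of $\boldsymbol\theta_J$ cannot decrease the left side of (8). Call the shifted vector $\boldsymbol\theta^M$. Define $\boldsymbol\vartheta_I$ as before, and set

$$\boldsymbol\vartheta_J=\boldsymbol\theta_J^M+\Gamma_{JI}\Gamma_{II}^{-1}(\boldsymbol\vartheta_I-\boldsymbol\theta_I).$$

The Mahalanobis distance between $\boldsymbol\theta^M$ and $\boldsymbol\vartheta$ equals the bivariate distance above. Lemma 1 now gives

$$P_{\boldsymbol\vartheta}(A)\le\beta+\sum_{i\in J}P_{\boldsymbol\vartheta}\{\ell'_i\le x\}.$$

The sum tends to zero as $M\to\infty$, so the same argument yields (8). □

*Proof of Corollary 1.* (a) Put $H=(\theta_2-\theta_1)/2$. We may assume that $\delta<H$. Fix $u>0$, and apply (8) with $\alpha'=\alpha$, $x=\theta_1+u\tau_1$ and $h=(H-\delta)/\tau_2$.

As the sample sizes grow, $\tau_1,\tau_2\to0$ and $t^2/d\to0$, so $\tau_2(\Delta-h-t)\to H+\delta$. Since $z_\beta\sim\{2\log(1/\beta)\}^{1/2}$ as $\beta\to0$, it follows that

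$$\tau_2\sqrt{1-\rho^2}\,z_\beta\to H+\delta,\qquad\text{whereas}\qquad \tau_2(h+u)\to H-\delta.$$

The last term of (8) therefore tends to zero. The upper limit of the probability is at most $\Phi(-u)$, and $u$ is arbitrary.

(b) Here $u=0$, and $\beta\to\alpha-\alpha'$ as $\theta_2\to\infty$ for each fixed $h$. The right side of (8) tends to

$$\alpha'+\Phi\!\left(\frac h{\sqrt{1-\rho^2}}-z_{\alpha-\alpha'}\right).$$

This is less than $1/2$ whenever $h\ge0$ is less than (9). For each such $h$, every median of $(\theta_2-L_2)/\tau_2$ is eventually at least $h$. □
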